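# Degree Bounded Survivable Network Design with Degree Violation Two and Logarithmic Connectivity Loss

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a polynomial time algorithm for the minimum bounded degree Steiner network problem whose degree violation does not depend on the connectivity requirements, at the price of an additive loss in connectivity. For arbitrary requirements $r_{uv}$ on $t$ terminals, it returns a subgraph that costs at most twice the optimum, has degree at most $b_v+2$ at each vertex $v$, and contains $r_{uv}-O(\log t)$ edge-disjoint paths between each pair $u,v$. When the requirements have the form $r_{uv}=\min\{\rho_u,\rho_v\}$ with $q$ distinct positive values $\rho_v$, the loss can instead be made $O(\min\{q,\sqrt{r_{\max}}\})$. The guarantees hold against the natural linear programming relaxation. Against this relaxation, constant degree violation is impossible without some loss in connectivity.

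**Keywords** Survivable Network Design · Degree Bounds · Iterative Relaxation · Additive Approximation

**Mathematics Subject Classification (2020)** 68W25 · 90C27 · 05C40

## 1 Introduction

An instance of the *minimum bounded degree Steiner network* problem consists of a loopless undirected multigraph $G=(V,E)$, edge costs $c_e\ge 0$, integer degree bounds $b_v\ge0$, and integer requirements $r_{uv}\ge 0$. Write $\lambda_H(u,v)$ for the maximum number of edge-disjoint $u$–$v$ paths in a subgraph $H$. The goal is a cheapest $H$ with $\lambda_H(u,v)\ge r_{uv}$ for all pairs and $d_H(v)\le b_v$ for all vertices. Each edge may be used at most once. A *terminal* is a vertex that has a positive requirement to some other vertex. We let $t\ge2$ be the number of terminals and $r_{\max}$ the largest requirement.

Even feasibility is NP-hard, so some constraints have to be relaxed. The usual choice is to meet the requirements exactly and to exceed the degree bounds. Improving on [10, 11, 13], Lau and Zhou [12] obtained twice the optimal cost with degrees at most $\min\{b_v+3r_{\max},\,2b_v+2\}$. This is an additive constant when the requirements are small. When they are large, the degrees may double.

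The dependence on $r_{\max}$ cannot be removed by better rounding: the natural relaxation, (LP) in Section 2, has an additive degree gap of $\Omega(r_{\max})$ [11]. One can get degrees $b_v+3$ by applying the $2b_v+2$ bound to half of a fractional solution, but this gives up half of the connectivity.

We show that it suffices to give up logarithmically many paths. Let $\mathrm{lp}$ be the optimal value of (LP). It is a lower bound on the cost of any subgraph that meets all requirements and all degree bounds.

**Theorem 1** *There is a deterministic polynomial time algorithm that, whenever (LP) is feasible, returns a subgraph $H$ of cost at most $2\,\mathrm{lp}$ such that*

$$d_H(v)\le b_v+2\quad\text{and}\quad \lambda_H(u,v)\ge r_{uv}-47\log_2 t\qquad\text{for all } u,v\in V.$$

For comparison, the degree guarantee of [11, 12] is $b_v+3$ even when $r_{\max}=1$. To our knowledge, no earlier algorithm for general requirements combined constant additive degree violation with a $1-o(1)$ fraction of each large requirement, even without costs. Additive guarantees were known for $k$-edge-connected spanning subgraphs [7, 9], and Kumar and Swamy [9] asked whether similar ones are possible for more general survivable network design. Theorem 1 gives such a guarantee for arbitrary requirements, with cost factor two.

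The loss can be made independent of the size of the instance in the classical model of *connectivity types*. Here each vertex has an integer type $\rho_v\ge0$, and $r_{uv}=\min\{\rho_u,\rho_v\}$. This model covers single-source requirements.

**Theorem 2** *Suppose that the requirements are given by connectivity types with $q$ distinct positive values, and that (LP) is feasible. Then one can find in polynomial time a subgraph $H$ of cost at most $2\,\mathrm{lp}$ such that*

$$d_H(v)\le b_v+2\quad\text{and}\quad \lambda_H(u,v)\ge r_{uv}-\min\{48q,\ 14\sqrt{r_{\max}}\}\qquad\text{for all }u,v\in V.$$

In particular, both additive errors are absolute constants for the Steiner $k$-edge-connected subgraph problem, where $q=1$.

Theorem 1 also has a purely graph-theoretic consequence. The vector with all entries $\alpha$ is feasible for (LP) with $b_v=\lceil\alpha d_G(v)\rceil$ and $r_{uv}=\lfloor\alpha\lambda_G(u,v)\rfloor$. So all degrees and all local edge-connectivities of a graph can be scaled down together.

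**Corollary 1** *For every $\alpha\in[0,1]$, every loopless multigraph $G$ on $n$ vertices has a spanning subgraph $H$ with $d_H(v)\le\lceil\alpha d_G(v)\rceil+2$ and $\lambda_H(u,v)\ge\lfloor\alpha\lambda_G(u,v)\rfloor-47\log_2 n$ for all $u,v$.*

These results do not subsume [12], since they do not meet the requirements exactly, and Theorem 1 says nothing about pairs with $r_{uv}\le47\log_2t$. Section 7 shows that some error of each of the three kinds is unavoidable against (LP). In particular, the cost factor is at least $4/3$ for any loss $o(r_{\max})$. We do not know whether the logarithm in Theorem 1 is necessary, and we have not optimized the constants in the loss.

### 1.1 Related Work

Without degree bounds, Jain's iterative rounding algorithm [8] is a 2-approximation. Lau, Naor, Salavatipour and Singh [10] added a step that discards degree constraints and obtained degrees $2b_v+3$. Louis and Vishnoi [13] improved this to $2b_v+2$, and Lau and Singh [11] proved the first additive bound, $b_v+6r_{\max}+3$. All of these have cost factor two. For spanning trees, Singh and Lau [15] achieve optimal cost with degrees $b_v+1$.

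Hershkowitz, Klein and Zenklusen [7] showed that a fractional $k$-edge-connected spanning subgraph can be rounded to a $(k-10)$-edge-connected one at no extra cost. Kumar and Swamy [9] reduced the loss to two for even $k$ and three for odd $k$, and they handle degree bounds with an additive violation of about two. See also [1, 4]. The uncrossing argument of [9] uses the fact that the uniform requirement function satisfies both supermodular inequalities on crossing sets. General requirement functions satisfy only one of them.

## 2 Technical Overview

We first recall the framework of [8, 10, 12], and then describe the step that we add to it.

### 2.1 Iterative Rounding and Relaxation

For $S\subseteq V$, let $\delta(S)$ be the set of edges of $E$ with exactly one end in $S$, and let $d(v)=|\delta(v)|$. We write $x(F)=\sum_{e\in F}x_e$, and $x(A,B)$ for the total value of the edges between disjoint sets $A$ and $B$. For a function $f$ on vertex sets and a set $W\subseteq V$ of degree constrained vertices, consider

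$$
\begin{aligned}
\text{(LP)}\qquad\text{minimize}\quad&\sum_{e\in E}c_ex_e\\
\text{subject to}\quad&x(\delta(S))\ge f(S)&&\forall S\subseteq V\\
&x(\delta(v))\le b_v&&\forall v\in W\\
&0\le x_e\le1&&\forall e\in E.
\end{aligned}
$$

The relaxation of the input instance has $W=V$ and $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$, where an empty maximum is zero. All functions in this paper are *residual functions*, meaning that

$$f(S)=\max\{r'_{uv}:u\in S,\ v\notin S\}-d_H(S)$$

for some nonnegative integer requirements $r'$ and some set $H$ of edges already chosen. Here $d_H(S)$ counts the edges of $H$ leaving $S$.

A residual function is integer valued, and it satisfies $f(\emptyset)=0$ and $f(S)=f(V-S)$. It is also *skew supermodular* [8]: any two sets $X,Y$ satisfy at least one of

$$f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y),\qquad f(X)+f(Y)\le f(X-Y)+f(Y-X).$$

For residual functions, maximum flow computations give a separation oracle for (LP), so an optimal extreme point can be found in polynomial time.

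We say that $x$ *covers* $f$ if it satisfies all cut constraints. A set $S$ is *tight* if $x(\delta(S))=f(S)$. An edge is *heavy* if $x_e\ge\frac12$.

The algorithm of Lau and Zhou repeatedly solves (LP). It fixes integral edges, discards the degree constraint of a vertex with few remaining edges, and picks heavy edges with no endpoint in $W$. Their threshold for "few" is large enough that one of these steps always applies.

We lower the threshold to $b_v+2$, and then the algorithm can get stuck. *When it does, we decrease every positive requirement by one.* Unlike discarding individual cut constraints, this keeps $f$ a residual function. The task is to show that it happens only $O(\log t)$ times.

### 2.2 Analysis

Call a set $S$ *deficient* if $f(S)\ge1$. We measure progress with two quantities:

- $\tau(f)$ is the largest number of pairwise disjoint deficient sets.
- $\nu(f)$ is the largest value of $\sum_if(X_i)$ over families of pairwise disjoint sets $X_i$.

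The second is the subpartition bound from Frank's work on connectivity augmentation [3].

Our main lemma says that $\nu(f)\le24\,\tau(f)$ whenever the algorithm is stuck. At such a moment, few disjoint sets can have large deficiency. Hence decreasing the requirements by a constant halves $\tau(f)$, which starts out at most $t$.

The proof begins with the standard description of extreme points. A family of sets is *laminar* if any two members are disjoint or nested. We write $\chi_F\in\mathbb R^E$ for the incidence vector of $F\subseteq E$.

**Lemma 1 ([10], Lemma 2.3; see also [12], Lemma 1)** *Let $f$ be a residual function, and let $x$ be an extreme point of (LP) with $0<x_e<1$ for all $e\in E$. Then there are a laminar family $\mathcal L$ of tight sets and a set $T\subseteq W$ of vertices with $x(\delta(v))=b_v$ such that:*

1. *the vectors $\chi_{\delta(S)}$ for $S\in\mathcal L$ and $\chi_{\delta(v)}$ for $v\in T$ are linearly independent;*
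2. *$|E|=|\mathcal L|+|T|$.*

View $\mathcal L$ as a forest ordered by inclusion. It has at most $\tau(f)$ leaves. However, it may contain long chains, so neither $|E|$ nor $x(E)$ need be $O(\tau(f))$. A token argument in the style of [8, 10, 12] shows that almost all of $x$ merely passes through the layers of these chains.

The second ingredient removes these layers. We show that the edges entering and leaving such a layer can be replaced by edges that bypass it, without violating any cut constraint. This is a fractional splitting-off operation in the spirit of [6, 14]. It ends with a cover of $f$ of total weight $O(\tau(f))$, which bounds $\nu(f)$. The new edges need not exist in $G$. This does no harm, because they appear only in the analysis and $\nu(f)$ does not depend on the available edges.

## 3 Algorithm and Analysis

The counter $k$ records how often the requirements have been decreased. The symbols $E$, $d(v)$ and $b_v$ refer to the current instance.

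**Algorithm 1:** Bounded Degree Steiner Network with Additive Loss

1. Set $H\leftarrow\emptyset$, $W\leftarrow V$ and $k\leftarrow0$.
2. **While** some pair has $\lambda_H(u,v)<r_{uv}-k$, let $f$ be the residual function of $H$ and $r'_{uv}=\max\{r_{uv}-k,0\}$. Compute an optimal extreme point $x$ of (LP), and perform the first of the following steps that applies.
   - (a) If some edge has $x_e=0$, delete it from $E$.
   - (b) If some edge has $x_e=1$, move it from $E$ to $H$, and decrease $b_v$ by one at each of its endpoints in $W$.
   - (c) If some $v\in W$ has $d(v)\le b_v+2$, remove $v$ from $W$.
   - (d) If some heavy edge has no endpoint in $W$, move it from $E$ to $H$.
   - (e) Otherwise, increase $k$ by one.
3. Return $H$.

The analysis rests on the following lemma.

**Lemma 2** *Let $f$ be a residual function, let the degree bounds be integers, and let $x$ be an extreme point of (LP). Then at least one of the following holds.*

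1. *Some edge has $x_e\in\{0,1\}$.*
2. *Some $v\in W$ has $d(v)\le b_v+2$.*
3. *Some heavy edge has no endpoint in $W$.*
4. *$\nu(f)\le24\,\tau(f)$.*

*Proof of Theorem 1* After each step, the restriction of $x$ to the remaining edges is feasible for the new program. An edge $e$ enters $H$ only when $c_e\le2c_ex_e$. Therefore $c(H)$ plus twice the current optimal value never increases, and the final cost is at most $2\,\mathrm{lp}$.

While $v\in W$, edges at $v$ enter $H$ only in step (b). So $d_H(v)+b_v$ equals the original bound, and $b_v\ge0$ by feasibility. When $v$ leaves $W$, at most $b_v+2$ edges at $v$ remain. Thus the original bound is exceeded by at most two.

It remains to bound $k$. Let $f_i$ be the function $f$ in the iteration that increases $k$ from $i$ to $i+1$, if there is such an iteration. By the loop condition, $f_i$ has a deficient set, and the complement of that set is also deficient. Every deficient set contains a terminal. Hence

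$$2\le\tau(f_i)\le t.$$

Suppose that $f_{i+47}$ is defined. Since $H$ only grows, every set $S$ with $f_{i+47}(S)\ge1$ has $f_i(S)\ge48$. Steps (a)–(d) did not apply to $f_i$, so Lemma 2 gives

$$48\,\tau(f_{i+47})\le\nu(f_i)\le24\,\tau(f_i).$$

Consequently, $f_{47j}$ can be defined only if $2\le t/2^j$. This fails for $j=\lfloor\log_2t\rfloor$, so $k$ never exceeds $47\lfloor\log_2t\rfloor$.

Every other iteration removes an edge from $E$ or a vertex from $W$. The algorithm therefore stops in polynomial time, and at that point $\lambda_H(u,v)\ge r_{uv}-k$ for all pairs. □

To prove Lemma 2, we assume from now through Section 5 that its first three alternatives fail:

- (A1) $0<x_e<1$ for all $e\in E$;
- (A2) $d(v)\ge b_v+3$ for all $v\in W$;
- (A3) every heavy edge has an endpoint in $W$.

A vertex $v\in W$ has edges of positive value, and $b_v$ is an integer. So

$$b_v\ge1\quad\text{and}\quad d(v)\ge4\qquad\text{for all }v\in W.\tag{1}$$

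Fix $\mathcal L$ and $T$ as in Lemma 1. The *zone* of $S\in\mathcal L$ consists of the vertices of $S$ that lie in no child of $S$. The vertices that lie in no member of $\mathcal L$ form one further zone. The zones partition $V$. The *load* of a zone $Z$ is

$$\mu(Z)=\sum_{v\in Z}x(\delta(v)).$$

A *link* is a member of $\mathcal L$ with exactly one child. Let $S$ be a link with child $R$ and zone $Z=S-R$. We call $Z$ *balanced* if no edge of $E$ has both ends in $Z$ and

$$0<x(Z,R)=x(Z,V-S)<1.$$

A balanced zone is *transparent* if none of its subsets is deficient. Every zone that is not transparent is *opaque*; this includes all zones that do not belong to links.

Lemma 2 follows at once from the next two statements, which we prove in Sections 4 and 5.

**Lemma 3** *The total load of the opaque zones is at most $24\,\tau(f)$.*

**Lemma 4** *The total load of the opaque zones is at least $\nu(f)$.*

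## 4 Proof of Lemma 3

Let $\ell$ be the number of leaves of $\mathcal L$. Each $S\in\mathcal L$ has $\chi_{\delta(S)}\ne0$, so $f(S)=x(\delta(S))>0$. Thus the leaves are disjoint deficient sets. A forest has no more branching nodes than leaves, so at most $2\ell$ members of $\mathcal L$ are not links.

For a link $S$ with child $R$ and zone $Z$, let $\mathrm{In}(S)$ be the set of edges between $Z$ and $R$. Let $\mathrm{Out}(S)$ be the set of edges between $Z$ and $V-S$. Put

$$a_S=\chi_{\delta(S)}-\chi_{\delta(R)}=\chi_{\mathrm{Out}(S)}-\chi_{\mathrm{In}(S)}.$$

Replacing $\chi_{\delta(S)}$ by $a_S$ for every link is a triangular change of basis. By Lemma 1,

$$\text{the vectors }a_S\ (S\text{ a link})\text{ and }\chi_{\delta(v)}\ (v\in T)\text{ are linearly independent.}\tag{2}$$

Since $S$ and $R$ are tight,

$$x(\mathrm{Out}(S))-x(\mathrm{In}(S))=f(S)-f(R)\in\mathbb Z.\tag{3}$$

By (2), the set $\mathrm{In}(S)\cup\mathrm{Out}(S)$ is nonempty. By (3) and (A1), it cannot be a single edge, so it has at least two edges.

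Let $D(Z)=\sum_{v\in Z}d(v)$, and define the *excess* of a zone by

$$
\varepsilon(Z)=\begin{cases}D(Z)-2|T\cap Z|-2&\text{if $Z$ is the zone of a link,}\\ D(Z)-2|T\cap Z|&\text{otherwise.}\end{cases}
$$

We have $D(Z)\ge4|T\cap Z|$ by (1), and $D(Z)\ge2$ for the zone of a link. Hence every excess is a nonnegative integer. From $|E|=|\mathcal L|+|T|$ we get

$$\sum_Z\varepsilon(Z)=2|E|-2|T|-2\,\#\{\text{links}\}=2\bigl(|\mathcal L|-\#\{\text{links}\}\bigr)\le4\ell.\tag{4}$$

Call a zone *thin* if it is the zone of a link and has excess zero. All other zones are *thick*. Inequality (4) will control the thick zones, so we examine the thin ones first.

### 4.1 Thin zones

**Lemma 5** *Let $Z$ be the thin zone of a link $S$. Then one of the following holds.*

1. *$Z\cap W=\emptyset$, and $Z$ is balanced.*
2. *$Z\cap W=\emptyset$, and exactly two edges $e,g$ have an end in $Z$. Moreover, $a_S=\pm\chi_{\{e,g\}}$ and $\mu(Z)=x_e+x_g=1$.*
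3. *$Z$ has exactly one vertex $v$ of positive degree, and $v\in T$. Moreover, $x(\mathrm{In}(S))=x(\mathrm{Out}(S))=\frac12$, so $Z$ is balanced.*

*Proof* Let $j=|T\cap Z|$. Then $4j\le D(Z)=2j+2$, so $j\le1$.

Suppose that $j=0$. Then $D(Z)=2$, and $Z\cap W=\emptyset$ by (1). The set $\mathrm{In}(S)\cup\mathrm{Out}(S)$ consists of two edges $e,g$, and no other edge has an end in $Z$. If one of them is in $\mathrm{In}(S)$ and the other is in $\mathrm{Out}(S)$, then (3) and (A1) give $x_e=x_g$, which is case 1. Otherwise they give $x_e+x_g=1$, which is case 2.

Suppose that $j=1$, and let $T\cap Z=\{v\}$. Then $D(Z)=4$, so $d(v)=4$ and all other vertices of $Z$ have degree zero. By (A2) and (1), we have $x(\delta(v))=b_v=1$. The sets $\mathrm{In}(S)$ and $\mathrm{Out}(S)$ partition $\delta(v)$. Neither is empty, since otherwise $a_S=\pm\chi_{\delta(v)}$, contrary to (2). The integer in (3) therefore lies strictly between $-1$ and $1$. So it is zero, which is case 3. □

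We call a zone in case 2 a *turning* zone. Turning zones are opaque and have no excess to pay for their load. The next lemma lets us charge them to thick zones.

**Lemma 6** *For every turning zone, some heavy edge joins it to a vertex of $W$ in a thick zone.*

*Proof* Suppose that this fails for the turning zone $Z$ of a link $S$. Let $e,g$ be its two edges, with $x_e\ge\frac12$. By (A3), the end $v$ of $e$ outside $Z$ belongs to $W$. By assumption, $v$ lies in the thin zone of some link $S'\ne S$, and that zone must be in case 3 of Lemma 5.

Both $\mathrm{In}(S')$ and $\mathrm{Out}(S')$ have total value $\frac12$. So $x_e=\frac12$, and one of these two sets equals $\{e\}$. Hence

$$\chi_{\{e\}}=\tfrac12\bigl(\chi_{\delta(v)}\pm a_{S'}\bigr).$$

Now $x_g=1-x_e=\frac12$, so $g$ is also heavy. The same argument gives

$$\chi_{\{g\}}=\tfrac12\bigl(\chi_{\delta(v')}\pm a_{S''}\bigr)$$

for some $v'\in T$ and some link $S''\ne S$. Thus $a_S=\pm(\chi_{\{e\}}+\chi_{\{g\}})$ is a combination of other vectors in (2), a contradiction. □

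### 4.2 The total load

For a thick zone $Z$, let $h(Z)$ be the number of heavy edges with an end in $W\cap Z$. Then $h(Z)\le2\mu(Z)$. We claim that

$$\mu(Z)+h(Z)\le6\,\varepsilon(Z).\tag{5}$$

Let $w=|W\cap Z|$. Every vertex has $x(\delta(v))\le d(v)$, and every vertex of $W$ has $x(\delta(v))\le b_v\le d(v)-3$. Therefore

$$\mu(Z)\le D(Z)-3w\le D(Z)-2|T\cap Z|-w.$$

There are three cases.

- If $Z$ is not the zone of a link, then $\mu(Z)\le\varepsilon(Z)$. So $\mu(Z)+h(Z)\le3\varepsilon(Z)$.
- If $Z$ is the zone of a link and $w=0$, then $\varepsilon(Z)\ge1$ and $h(Z)=0$. Also $\mu(Z)\le\varepsilon(Z)+2\le3\varepsilon(Z)$.
- If $Z$ is the zone of a link and $w\ge1$, then $\varepsilon(Z)\ge1$ and $\mu(Z)\le\varepsilon(Z)+1\le2\varepsilon(Z)$. So $\mu(Z)+h(Z)\le6\varepsilon(Z)$.

This proves (5).

Each turning zone has load one. The edges that Lemma 6 provides for different turning zones are distinct, because each has only one end in a turning zone. So the turning zones have total load at most $\sum_{Z\text{ thick}}h(Z)$. By (4) and (5), the thick and turning zones together have load at most $24\ell$.

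By Lemma 5, every remaining opaque zone is balanced and contains a deficient set. A balanced zone has load less than two. These zones belong to links, so they are disjoint from each other and from the $\ell$ leaves. There are therefore at most $\tau(f)-\ell$ of them. The total load of the opaque zones is at most

$$24\ell+2(\tau(f)-\ell)\le24\,\tau(f).$$

This completes the proof of Lemma 3. □

## 5 Proof of Lemma 4

In this section a *weighting* assigns a nonnegative number to every pair of distinct vertices, whether or not the pair is an edge of $G$. We regard $x$ as a weighting by adding up the values of parallel edges. The next lemma removes one transparent zone.

**Lemma 7** *Let $y$ be a weighting that covers a residual function $f$. Let $V$ be partitioned into $R$, $Z$ and $O$, where $R$ and $O$ are tight for $y$. Suppose that $y$ vanishes on pairs inside $Z$, that*

$$y(Z,R)=y(Z,O)=\alpha\in(0,1),$$

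*and that no subset of $Z$ is deficient. Obtain $y'$ from $y$ by setting every pair that meets $Z$ to zero, and by adding*

$$\frac{y(\{u\},Z)\;y(Z,\{v\})}{\alpha}$$

*to the pair $uv$, for all $u\in R$ and $v\in O$. Then $y'$ covers $f$. Moreover, $y'(\delta(X))=y(\delta(X))$ whenever $X\subseteq R$ or $X\subseteq O$.*

*Proof* Let $X\subseteq R$. The cut $\delta(X)$ loses weight $y(X,Z)$ and gains weight $y(X,Z)\,y(Z,O)/\alpha=y(X,Z)$. The case $X\subseteq O$ is symmetric. This proves the second assertion.

Put $\sigma(X)=y'(\delta(X))-f(X)$. We have just seen that $\sigma$ is nonnegative on subsets of $R$ and on subsets of $O$, and that $\sigma(R)=\sigma(O)=0$. A cut function is both submodular and posimodular, and $f$ is skew supermodular. So any two sets $X,Y$ satisfy at least one of

$$\sigma(X)+\sigma(Y)\ge\sigma(X\cap Y)+\sigma(X\cup Y),\qquad\sigma(X)+\sigma(Y)\ge\sigma(Y-X)+\sigma(X-Y).$$

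Suppose that $\sigma(X)<0$ for some $X$, and take $Y=R$. The sets $X\cap R$ and $R-X$ are subsets of $R$, so $\sigma(X\cup R)<0$ or $\sigma(X-R)<0$. We may therefore assume that $X$ contains $R$ or is disjoint from it.

The same step with $Y=O$ does not change $X\cap R$. It lets us assume also that $X$ contains $O$ or is disjoint from it. After taking the complement if necessary, $X$ is disjoint from $O$. Thus $X=Z'$ or $X=R\cup Z'$ for some $Z'\subseteq Z$.

If $X=Z'$, then $f(X)\le0$ by assumption, so $\sigma(X)\ge0$. If $X=R\cup Z'$, then, as $y$ vanishes inside $Z$,

$$f(X)\le y(\delta(X))\le y(\delta(R))+y(Z',O)\le f(R)+\alpha<f(R)+1.$$

Since $f$ is integer valued, $f(X)\le f(R)$. The vertices of $Z$ are isolated in $y'$, so

$$y'(\delta(X))=y'(\delta(R))=f(R)\ge f(X).$$

Both cases contradict $\sigma(X)<0$. □

Start from $y=x$ and process the transparent zones one at a time. For the zone $Z$ of a link $S$ with child $R$, apply Lemma 7 with $O=V-S$. We must check that one application preserves the hypotheses for the zones that remain.

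Every member of $\mathcal L$ is a subset of $R$, is a subset of $O$, or has its complement inside $O$. Its cut value is therefore unchanged, and it stays tight.

Now let $Z_1=S_1-R_1$ be a transparent zone that has not been processed. It lies inside $R$ or inside $O$. So $y(\delta(Z_1))$ is unchanged, and no weight is added inside $Z_1$. The identities

$$
\begin{aligned}
y(Z_1,V-S_1)+y(Z_1,R_1)&=y(\delta(Z_1)),\\
y(Z_1,V-S_1)-y(Z_1,R_1)&=y(\delta(S_1))-y(\delta(R_1))
\end{aligned}
$$

show that $y(Z_1,R_1)$ and $y(Z_1,V-S_1)$ are unchanged as well. Hence Lemma 7 still applies to $Z_1$.

Each application isolates the vertices of one zone and preserves $y(\delta(v))$ for every other vertex. At the end, $y$ covers $f$, vertices in transparent zones have $y(\delta(v))=0$, and all other vertices have $y(\delta(v))=x(\delta(v))$. For any pairwise disjoint sets $X_i$,

$$\sum_if(X_i)\le\sum_iy(\delta(X_i))\le\sum_{v\in V}y(\delta(v))=\sum_{Z\text{ opaque}}\mu(Z).$$

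This proves Lemma 4, and with it Lemma 2 and Theorem 1. □

## 6 Proof of Theorem 2

With connectivity types, we can respond to a stuck extreme point by discarding one terminal, in such a way that the losses do not add up.

Fix a vertex $s$ of largest type. We maintain a set $A$ of *active* vertices, which initially contains all vertices of positive type. For $u\in A-\{s\}$, let

$$A_u=\{w\in A-\{u\}:\rho_w\ge\rho_u\}.$$

This set contains $s$. Call $u$ *removable* if every set $X$ with $u\in X$ and $X\cap A_u=\emptyset$ has $d_H(X)\ge\rho_u-48q$. One minimum cut computation tests this.

We change Algorithm 1 in two ways. First, the requirement $r'_{uv}$ is $r_{uv}$ if $u,v\in A$, and zero otherwise. The loop runs until $H$ meets $r'$. Second, step (e) deletes a removable vertex from $A$. This only relaxes (LP), so the proofs of the cost and degree bounds are unchanged.

**Lemma 8** *Whenever the modified algorithm reaches step (e), some vertex is removable.*

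*Proof* By the loop condition, $|A|\ge2$. Every deficient set contains an active vertex, so

$$\tau(f)\le|A|\le2(|A|-1).$$

Suppose that no vertex is removable. For $u\in A-\{s\}$, consider the sets that contain $u$ and avoid $A_u$. Among them, let $X_u$ be an inclusion-minimal minimizer of $d_H$. Then $d_H(X_u)\le\rho_u-48q-1$. As $X_u$ separates $u$ from $s$, we have $f(X_u)\ge48q+1$.

If $u\ne w$ have the same type, then $X_u$ and $X_w$ are disjoint, by the usual argument for isolating cuts (cf. [2]). Indeed, $u\notin X_w$ and $w\notin X_u$. So $X_u-X_w$ is a candidate for $u$, and $X_w-X_u$ is a candidate for $w$. Since

$$d_H(X_u-X_w)+d_H(X_w-X_u)\le d_H(X_u)+d_H(X_w),$$

both are minimizers, and minimality gives $X_u\cap X_w=\emptyset$.

At least $(|A|-1)/q$ vertices of $A-\{s\}$ share a type. Therefore

$$\nu(f)\ge(48q+1)\,\frac{|A|-1}{q}>48(|A|-1)\ge24\,\tau(f),$$

which contradicts Lemma 2. □

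Thus the modified algorithm stops after at most $|E|+2|V|$ iterations.

We claim that its output satisfies $\lambda_H(u,s)\ge\rho_u-48q$ for every $u\ne s$. This is clear for vertices of type zero and for vertices that remain active. We treat the others in reverse order of removal.

Consider such a vertex $u$, take $A_u$ at the time of its removal, and let $X$ contain $u$ but not $s$. If $X\cap A_u=\emptyset$, then $d_H(X)\ge\rho_u-48q$, because $u$ was removable and $H$ has only grown. Otherwise $X$ contains some $w\in A_u$, which was removed later or not at all. By induction,

$$d_H(X)\ge\lambda_H(w,s)\ge\rho_w-48q\ge\rho_u-48q.$$

This proves the claim. For $u,v\ne s$ it follows that

$$\lambda_H(u,v)\ge\min\{\lambda_H(u,s),\lambda_H(v,s)\}\ge r_{uv}-48q.$$

For the other bound, first cap all types at $r_{\max}$, which changes no requirement. Then round each type down to a multiple of $g=\lceil\sqrt{48r_{\max}}\rceil$. This relaxes (LP), decreases each requirement by at most $g-1$, and leaves at most $r_{\max}/g$ positive types. Run the algorithm on the rounded instance, or return the empty subgraph if no positive type is left. The total loss is at most

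$$g-1+\frac{48\,r_{\max}}{g}\le2\sqrt{48r_{\max}}\le14\sqrt{r_{\max}}.$$

Using whichever version has the smaller bound proves Theorem 2. □

## 7 Hard examples for the relaxation

We finish by showing that none of the three errors in Theorem 1 can be eliminated by an algorithm that competes against (LP). Throughout, $M$ is a positive integer.

*Some connectivity must be lost.* This example is essentially due to Lau and Singh [11]. Join each of two vertices $p,p'$ to each of $w_1,\dots,w_{2M}$. Give $p$ and $p'$ type $M$ and degree bound $M$. Give each $w_i$ type $1$ and degree bound $1$. The vector $x\equiv\frac12$ is feasible.

A subgraph that meets all requirements uses both edges at $M$ of the vertices $w_i$, and at least one edge at each of the others. It therefore has at least $3M$ edges. So $p$ or $p'$ exceeds its degree bound by at least $M/2=r_{\max}/2$.

*Some degree bound must be exceeded.* In the same instance, a subgraph that respects the bounds at all $w_i$ contains no path from $p$ to $p'$.

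*The cost factor is at least $4/3$.* Take three terminals $s_1,s_2,s_3$ with pairwise requirement $M$. Add $M$ disjoint triangles $\{a_{i1},a_{i2},a_{i3}\}$ whose edges have cost one, and join each $a_{ij}$ to $s_j$ by an edge of cost zero. Let $b_v=d_G(v)$ for all $v$. Assigning $1$ to the free edges and $\frac12$ to the triangle edges is feasible, so $\mathrm{lp}\le3M/2$.

Suppose that $H$ has $M-L$ edge-disjoint paths between every two terminals. Call $a_{ij}$ *touched* if it meets a triangle edge of $H$. For each $j$, at least $M-L$ of the vertices $a_{ij}$ are touched. A triangle with $m$ edges in $H$ has at most $m+1$ touched vertices. Hence

$$3(M-L)\le c(H)+M,\qquad\text{that is,}\qquad c(H)\ge2M-3L.$$

For $L=o(M)$, this is at least $(4/3-o(1))\,\mathrm{lp}$. The ratio $4/3$ also arises in Fukunaga's work on the half-integral relaxation of the terminal backup problem [5]. The example shows that rounding at no extra cost, as in [7, 9], does not extend to Steiner requirements when each edge may be used only once.

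The main question left open is whether the loss in Theorem 1 can be made an absolute constant for arbitrary requirements. The examples also leave a gap between $4/3$ and $2$ in the cost factor, and between one and two in the degree violation.

## References

1. Cohen, R., Nutov, Z.: Bicriteria approximation for $k$-edge-connectivity. In: Proceedings of the 33rd European Symposium on Algorithms (ESA) (2025)
2. Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M.: The complexity of multiterminal cuts. SIAM Journal on Computing 23(4), 864–894 (1994)
3. Frank, A.: Augmenting graphs to meet edge-connectivity requirements. SIAM Journal on Discrete Mathematics 5(1), 25–53 (1992)
4. Fu, C.-H., Klein, N., Koh, Z.K.: From fractional 3-edge-connectivity to 2-edge-connectivity. arXiv:2612.04536 (2026)
5. Fukunaga, T.: Approximating the generalized terminal backup problem via half-integral multiflow relaxation. SIAM Journal on Discrete Mathematics 30(2), 777–800 (2016)
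6. Goemans, M.X., Bertsimas, D.J.: Survivable networks, linear programming relaxations and the parsimonious property. Mathematical Programming 60, 145–166 (1993)
7. Hershkowitz, D.E., Klein, N., Zenklusen, R.: Ghost value augmentation for $k$-edge-connectivity. In: Proceedings of the 56th ACM Symposium on Theory of Computing (STOC) (2024). arXiv:2311.09941
8. Jain, K.: A factor 2 approximation algorithm for the generalized Steiner network problem. Combinatorica 21(1), 39–60 (2001)
9. Kumar, N., Swamy, C.: Almost tight additive guarantees for $k$-edge-connectivity. arXiv:2506.20906 (2025)
10. Lau, L.C., Naor, J., Salavatipour, M.R., Singh, M.: Survivable network design with degree or order constraints. SIAM Journal on Computing 39(3), 1062–1087 (2009)
11. Lau, L.C., Singh, M.: Additive approximation for bounded degree survivable network design. SIAM Journal on Computing 42(6), 2217–2242 (2013)
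12. Lau, L.C., Zhou, H.: A unified algorithm for degree bounded survivable network design. Mathematical Programming, Series B 154, 515–532 (2015)
13. Louis, A., Vishnoi, N.K.: Improved algorithm for degree bounded survivable network design problem. In: Proceedings of the 12th Scandinavian Symposium and Workshops on Algorithm Theory (SWAT), 408–419 (2010)
14. Mader, W.: A reduction method for edge-connectivity in graphs. Annals of Discrete Mathematics 3, 145–164 (1978)
15. Singh, M., Lau, L.C.: Approximating minimum bounded degree spanning trees to within one of optimal. In: Proceedings of the 39th ACM Symposium on Theory of Computing (STOC), 661–670 (2007)
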